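# Penalty Decomposition Started at Zero Needs $M^{2/3}$ Samples to Select a Suppressor Group in a Gaussian Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Kwon and Pohl (2017) use Penalty Decomposition (PD) to fit logistic regression under a group cardinality constraint, and prove conditional local optimality of its limit points. We show how far tuning can improve the groups that their algorithm selects. Our example is a Gaussian model with $M$ groups of fixed size $T$, of which two are relevant. One of the two is a suppressor: it is independent of the label but removes noise from the other. The cardinality bound $r\ge2$ is fixed, subproblems are solved exactly, and the sample size satisfies $\log M\ll N\le M/\log^6M$. We find an explicit threshold $N_*$ of order $(MT)^{2/3}(\log M)^{1/3}$. Below it, with high probability, PD started at zero never selects the suppressor. This holds for any number of iterations and all sequences of penalties of size at least $e^{-M}$, including sequences chosen from the data. Above it, PD with the published parameters selects both relevant groups, so the constant in $N_*$ is sharp. On the same model, the group lasso needs only $N\gg\log M$. Below $N_*$, PD also succeeds if it runs long enough at a moderate constant penalty and then deletes its weakest group once.

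## 1. Introduction

Sparse classifiers are applied to image sequences both to predict a diagnosis and to name the regions that carry it. Zhang et al. (2017) treat the measurements of one region over time as a group and bound the number of groups in a logistic classifier. They argue that convex relaxations of this bound are reliable only under restrictive conditions, and attack the constrained problem with the PD method of Lu and Zhang (2013). Their main theorem states that an accumulation point with exactly $r$ nonzero groups is a local minimum. However, the best classifier on any $r$ groups is a local minimum once all its groups are nonzero. The theorem therefore leaves open which groups PD selects.

Later work establishes stationarity for inexact and safeguarded versions of PD (Lapucci et al., 2021; Kanzow and Lapucci, 2023; Mousavi et al., 2026). The same quadratic penalty underlies proximal distance classifiers (Landeros and Lange, 2021). Recovery guarantees exist for related iterations. Hesse et al. (2014) treat alternating projections under restricted isometry conditions, and Cartis and Thompson (2015) relate the stable points of hard thresholding to its step size. We know of no earlier lower bound on the sample size that PD needs.

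We prove such a bound, with a sharp constant, for a fixed number of selected groups. The example follows the two-channel construction of Haufe et al. (2014), which Zhang et al. cite when discussing the interpretation of classifier weights. One channel contains signal plus a distractor, and the other measures only the distractor. We add pure noise groups. Below the threshold, every iterate of PD from zero selects exactly the groups with the largest difference of class means. PD thus inherits the known blindness of marginal screening to suppressors (Fan and Lv, 2008; Genovese et al., 2012).

The first step of PD is a thresholded ridge fit, a logistic counterpart of the screening rule that Wang and Leng (2016) proposed for linear models. Most of our work goes into showing that later steps cannot correct the first one, however the penalties are chosen. We also prove that a restart heuristic, suggested without analysis by Lu and Zhang (2013), removes the obstruction in this model.

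Section 2 describes the example and the threshold. Section 3 compares PD with the relaxation and with the restart, and Section 4 concludes. Appendix A contains the proofs.

## 2. Bounding the Sample Size Needed by PD

### 2.1. The Model

Subject $s\in\{1,\dots,N\}$ has a label $b_s\in\{-1,+1\}$ and a feature matrix $Z^s\in\mathbb R^{M\times T}$. With $A^s:=b_sZ^s$ and $\theta(u):=\log(1+e^{-u})$, the loss is

$$l_{avg}(v,W):=\frac1N\sum_{s=1}^N\theta\big(\mathrm{Tr}(W^\top A^s)+vb_s\big).$$

The task is to minimize it over $v\in\mathbb R$ and matrices $W$ with at most $r$ nonzero rows. We write $W^j$ for row $j$, $\operatorname{supp}W$ for the set of nonzero rows, and $|\cdot|$ for the Euclidean or Frobenius norm.

Fix $T\ge1$, $r\ge2$, $\gamma\in(0,1)$ and $m\in\mathbb R^T$ with $\mu:=|m|>0$. Half of the subjects have each label. The rows of $Z^s$ are

$$b_sm+n_1,\qquad \gamma n_1+\sqrt{1-\gamma^2}\,n_2,\qquad n_3,\ \dots,\ n_M, \tag{1}$$

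where the vectors $n_j\sim\mathcal N(0,I_T)$ are independent across rows and subjects. Group 2 is the suppressor.

The logistic model is correctly specified. The log-odds are $\mathrm{Tr}(W_\circ^\top Z)$, where the only nonzero rows of $W_\circ$ are

$$W_\circ^1=\frac{2m}{1-\gamma^2},\qquad W_\circ^2=-\frac{2\gamma m}{1-\gamma^2}.$$

With $\Phi$ the standard normal distribution function, the Bayes error is $\Phi(-\mu/\sqrt{1-\gamma^2})$. Every classifier that ignores group 2 has error at least $\Phi(-\mu)$.

Throughout, we let

$$M\to\infty,\qquad N/\log M\to\infty,\qquad N\le M/\log^6M. \tag{2}$$

"With high probability" (w.h.p.) means with probability tending to one.

### 2.2. Runs of Penalty Decomposition

A *step* from $W$ with penalty $\varrho>0$ is one iteration of the block coordinate descent (BCD) of Zhang et al. It computes the exact minimizer $(v,Y)$ of

$$q_\varrho(v,Y,W):=l_{avg}(v,Y)+\frac\varrho2|Y-W|^2 \tag{3}$$

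and returns the matrix that keeps the $r$ rows of $Y$ of largest norm.

A *run* is a finite or infinite sequence of steps, the first of which starts from $0$. Each later step starts from the previous result or is *reset* to start from $0$. Penalties and resets may depend on the data in any way. The *iterates* are the results of the steps.

Algorithm 1 of Zhang et al. with their initialization $W_i=0$ produces a run, whatever its initial penalty, growth factor and tolerances. Its safeguard is a reset. The published parameters are $\varrho_0=0.1$, $\sigma=\sqrt{10}$, $\epsilon_{BCD}=10^{-4}$, $\epsilon_{PD}=10^{-3}$ and $v_i=1$.

### 2.3. Selection Properties of Penalty Decomposition

Let $\zeta_j\in\mathbb R^T$ be half the difference between the two class means of group $j$, and define

$$N_*:=\left(\frac{MT\sqrt{2\log M}}{\gamma\mu}\right)^{2/3}.$$

**Theorem 1.** *Assume (1) and (2), and fix $\delta\in(0,1)$.*

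*(a) Let $N\le(1-\delta)N_*$. W.h.p., the following holds simultaneously for all runs whose penalties are at least $e^{-M}$. The support of every iterate consists of the $r$ groups with the largest $|\zeta_j|$. It contains group 1 and does not contain group 2.*

*(b) Let $N\ge(1+\delta)N_*$. W.h.p., every iterate of every run with penalties in $[1/M,\log M]$ has groups 1 and 2 in its support. So does the output of Algorithm 1 with the published parameters.*

Part (a) covers tuning of the penalties by cross-validation. It also covers refitting on the selected groups, and ensembles of runs over finitely many fixed values of $r\ge 2$. All these classifiers have error at least $\Phi(-\mu)$.

To explain the threshold, set

$$\eta:=\frac N{MT},\qquad \xi:=\sqrt{\frac{2\log M}N},\qquad\text{so that}\qquad \frac{\eta\gamma\mu}{\xi}=\Big(\frac N{N_*}\Big)^{3/2}. \tag{4}$$

**Effect of one step.** Lemma A.4 shows that a step acts on the selected groups and group 2 approximately as

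$$Y=W+\eta\,(\bar x\zeta-\kappa\Sigma Y).$$

Here $\Sigma$ is the within-class covariance, $\bar x>0$, and $0\le\kappa\le1+o(1)$. The penalty affects only the scalars $\bar x$ and $\kappa$. The effective step size $\eta\kappa$ stays below about $N/(MT)$ even for tiny penalties, because the noise groups absorb the residual.

**Effect of many steps.** The first step fills the spare places with the noise groups that best match the labels, for which $|\zeta_j|\approx\xi$. All logistic residuals are positive, so this chance agreement is reinforced in every later step. For a common scalar $y>0$, row 1 stays near $ym$ and each selected noise row stays near $y\zeta_j$. Row 2 is erased after each step and regains a norm of only about $\eta\kappa\gamma\mu y$. It can displace a noise row only if $\eta\gamma\mu$ reaches $\xi$, which by (4) is the condition $N\ge N_*$.

## 3. Comparing PD with Alternative Solvers

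### 3.1. Relaxing the Constraint

The baseline of Zhang et al. is the group lasso. The next statement is a routine use of the witness argument of Wainwright (2009), included for comparison.

**Proposition 2.** *Assume (1) and (2). W.h.p., every minimizer of $l_{avg}(v,W)+2\xi\sum_j|W^j|$ has support $\{1,2\}$. The test error of the minimizers converges in probability to the Bayes error.*

For $\log M\ll N\le(1-\delta)N_*$, the relaxation therefore recovers the support and no run covered by Theorem 1(a) does. The loss in accuracy can be large. For $\mu=0.1$ and $\gamma^2=0.999$, the limiting error of the relaxation is below $0.1\%$, while the error of PD exceeds $46\%$. The failure to select group 2 does not depend on strong correlation, since Theorem 1 holds for every fixed $\gamma>0$.

### 3.2. Restarting with One Group Removed

Lu and Zhang (2013) remark that BCD may be restarted after deleting the smallest nonzero entry. Algorithm 1 of Zhang et al. has no such step.

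**Theorem 3.** *Assume (1), (2) and $N\le(1-\delta)N_*$ for a fixed $\delta\in(0,1)$. W.h.p., the following holds for every constant penalty $\varrho\in[1/M,\log M]$. Take at least $MT/N$ steps from zero, delete the nonzero row of smallest norm, and continue, with no resets at any time. Then every iterate after the deletion has groups 1 and 2 in its support.*

## 4. Conclusion

In model (1), tuning the penalties of PD cannot lower its sample requirement below $N_*$, and the published parameters already attain $N_*$. One deletion lowers the requirement to $N\gg\log M$.

These results are asymptotic and assume fixed $r$ and $T$, exact subproblem solutions and a start at zero. They do not cover the cardiac experiments of Zhang et al., in which $r$ is a fixed fraction of $M$. The threshold in that regime remains open.

## Appendix A

**Notation.** Constants $c,C>0$ depend only on $T,r,\gamma,m,\delta$ and may change between occurrences. All estimates hold for large $M$ and are uniform over runs. Put $\varepsilon:=\sqrt\eta\le\log^{-3}M$ and $\omega:=(\log M)^{-1/4}$. For $w\in\mathbb R^N$, let $\|w\|:=|w|/\sqrt N$ and let $\bar w$ be the mean of its entries. Let $H:=I-\mathbf 1\mathbf 1^\top/N$. The label vector satisfies $b^\top\mathbf 1=0$.

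Let $A_j\in\mathbb R^{N\times T}$ collect row $j$ of $A^1,\dots,A^N$. Its rows have mean $\zeta_j$. For a set $U$ of groups, $A_U$ concatenates the $A_j$, and $Y_U$ stacks the rows $Y^j$, for $j\in U$. We write $A$ when $U$ contains all groups. Define

$$K_U:=\frac1{MT}\sum_{j\notin U}A_jA_j^\top .$$

Let $J$ consist of the $k$ groups $j\ge3$ with the largest $|\zeta_j|$. We take $k=r-1$ for Theorems 1(a) and 3, and $k=r-2$ for Theorem 1(b). Put $S:=\{1,2\}\cup J$ and $d:=|S|T$. Let $\Sigma$ be the $d\times d$ matrix with identity diagonal blocks, blocks $\gamma I_T$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere.

A Gaussian sample mean is independent of the centered sample. We may therefore write

$$A_S=\mathbf 1\zeta_S^\top+HG\Sigma^{1/2},\qquad A_j=\mathbf 1\zeta_j^\top+HG_j\quad(j\notin S),$$

where, given all the $\zeta_j$, the matrices $G\in\mathbb R^{N\times d}$ and $G_j$ are independent and standard Gaussian. Let $g_s$ be the rows of $G$. The following facts hold w.h.p., and we assume them from now on.

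**(F1)** All $A_j$, all $G_j$ and $G$ have operator norm at most $C\sqrt N$. Also $\|K_U-I\|_{op}\le C\varepsilon$ whenever $|U|\le r+2$.

**(F2)** We have $G^\top G/N=I+o(1)$, $\ |G^\top\mathbf 1|+|G^\top b|\le N\omega\xi$, and $\sum_s|g_s|^4\le CN$. For each fixed $a$ and every unit vector $e$, a fraction at least $c(a)>0$ of each class satisfies $\langle e,g_s\rangle\le-a$.

**(F3)** We have $|\zeta_1-m|+|\zeta_2|\le\omega\xi$ and $\max_{j\ge3}|\zeta_j|\le(1+o(1))\xi$. For $j\in J$ and $i\notin S$,

$$|\zeta_j|\ge(1-o(1))\xi,\qquad |\zeta_j|-|\zeta_i|\ge\frac{\xi}{5\log^2M}.$$

For (F1), the singular values of an $n\times p$ standard Gaussian matrix with $n\le p$ lie within $\sqrt n+a$ of $\sqrt p$, with probability at least $1-2e^{-a^2/2}$ (Vershynin, 2012, Corollary 5.35). Apply this with $a=\sqrt N$ to each group and to the matrix of all noise groups. Each single group changes $K_U$ by $O(\eta)$.

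Fact (F2) follows from the law of large numbers, from $\omega\xi\sqrt N\to\infty$, and from the Glivenko–Cantelli theorem for half-spaces.

For (F3), the variables $N|\zeta_j|^2$, $j\ge3$, are independent $\chi^2_T$ variables, whose top order statistics are $(2+o(1))\log M$. Let $\bar F$ be their survival function. The spacing of $-\log\bar F$ between the $k$th and $(k+1)$th largest is exponential with rate $k$, so it exceeds $1/\log M$ w.h.p. The hazard rate of $\chi^2_T$ is eventually below one. Hence the two order statistics also differ by at least $1/\log M$, which gives the stated gap.

### Lemma A.1

*Let $\lambda>0$, $t\in\mathbb R^N$, and let $K$ be symmetric with $\|K-I\|_{op}\le1/2$. There is a unique $x=X_K(t,\lambda)$ such that, for some $v$,*

$$x_s=\frac{\lambda}{1+e^{u_s}},\qquad u=t+Kx+vb,\qquad b^\top x=0. \tag{A.1}$$

*Let $x'=X_{K'}(t',\lambda)$ be another such vector.*

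1. *$|x-x'|\le\min\{2,\lambda/4\}\,|t-t'+(K-K')x'|$.*
2. *If $K=K'$, then $(1-\|K-I\|_{op})|x-x'|^2\le-\langle t-t',x-x'\rangle$.*
3. *For $a>0$, we have $ax=X_K(t-(a-1)Kx,\ a\lambda)$.*
4. *Consider a step from $W$ with $\operatorname{supp}W\subseteq S$, and put $\lambda:=1/(\eta\varrho)$. Then $Y=W+\eta A^\top x/N$ with $x=X_{K_S}(A_SY_S,\lambda)$.*

**Proof.** Let $\phi(z):=z\log z+(\lambda-z)\log(\lambda-z)$, so that $\phi''\ge4/\lambda$. Consider minimizing $\sum_s\phi(x_s)+t^\top x+\frac12x^\top Kx$ over $x\in[0,\lambda]^N$ with $b^\top x=0$. The minimizer is unique. It is interior because $\lambda\mathbf 1/2$ is feasible and $\phi'$ is infinite at both endpoints. The optimality condition $\phi'(x)+t+Kx+vb=0$ is (A.1).

Subtract the conditions for $x$ and $x'$ and take the inner product with $x-x'$, which is orthogonal to $b$. This gives items 1 and 2. Item 3 follows by substitution into (A.1).

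For item 4, put $u:=AY+vb$ and $x_s:=\lambda/(1+e^{u_s})$. The optimality conditions of (3) are $b^\top x=0$ and $Y-W=\eta A^\top x/N$. As $W$ vanishes outside $S$, we have $AY=A_SY_S+K_Sx$. ∎

We now fix notation for the next two lemmas. Let $V=|V|e\in\mathbb R^d$ with $|e|=1$, let $|h|\le C|V|$, and put $t:=HGV+h\mathbf 1$. Define

$$x:=X_{K_S}(t,\lambda),\qquad x^\circ:=X_{K_S}(h\mathbf 1,\lambda),\qquad \tilde x:=X_I(t,\lambda).$$

Let $\psi(a)$ solve $\psi=\lambda/(1+e^{a+\psi})$, and put $L:=\psi(0)$. The defining equation gives

$$-\psi'=\frac{w}{1+w}\ \text{ with }\ w=\psi\Big(1-\frac\psi\lambda\Big),\qquad \frac{\min\{\lambda,1\}}4\le L\le\max\{1,\log\lambda\}. \tag{A.2}$$

By (A.1), $\tilde x_s=\psi(\tau_s)$ with $\tau=t+\tilde vb$ for some $\tilde v$. Also $X_I(h\mathbf 1,\lambda)=\psi(h)\mathbf 1$.

### Lemma A.2

1. *$\tilde x_s=f_{b_s}(\langle e,g_s\rangle)$, where $f_\pm$ are continuous, nonincreasing and satisfy $0\le f_\pm(z)\le C\bar x(1+|z|)$.*
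2. *$cL\le\bar x\le C(L+|V|)$ and $\|x\|+\|x^\circ\|\le C\bar x$.*
3. *$\|x-\tilde x\|+\|x^\circ-\psi(h)\mathbf 1\|\le C\varepsilon\bar x$ and $\|x-L\mathbf 1\|+\|x^\circ-L\mathbf 1\|\le C(|V|+\varepsilon L)$.*
4. *If $\Lambda\ge1$, $\lambda\le e^\Lambda$ and $|V|\ge C\Lambda$, then $t^\top x\le0$.*

**Proof.** For $a\ge0$ put $\Psi(a):=\min\{\lambda,L+a\}$. Since $\psi$ is 1-Lipschitz, $\psi(-a)\le\Psi(a)$. If $\psi(-a)<\lambda/2$, its defining equation forces $\psi(-a)>a$. Together with $\psi(-a)\ge L$, this gives $\psi(-a)\ge\Psi(a)/2$. Note also that $\Psi(pa)\le p\Psi(a)$ for $p\ge1$.

Write $t_s=|V|\langle e,g_s\rangle+h'$, where $|h'|\le C|V|$ by (F2). Put $R:=|V|+|\tilde v|$. Applying (F2) in the class where $\tilde vb_s=-|\tilde v|$, we find that

$$\tau_s\le\min\{h,0\}-R\quad\text{for at least } cN\text{ subjects.} \tag{A.3}$$

The mean of $\tilde x$ is therefore at least $c\Psi(R)$. On the other hand,

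$$f_\pm(z):=\psi(|V|z+h'\pm\tilde v)\le C(1+|z|)\Psi(R),$$

so $\|\tilde x\|\le C\Psi(R)$. Lemma A.1(1) and (F1) give $\|x-\tilde x\|\le C\varepsilon\Psi(R)$. Hence both $\bar x$ and $\|x\|$ lie between $c\Psi(R)$ and $C\Psi(R)$. Moreover $\Psi(R)\ge L$ and $\psi(h)\le C\Psi(R)$. Comparing $x^\circ$ with $\psi(h)\mathbf 1$, and both $x$ and $x^\circ$ with $L\mathbf 1$, by Lemma A.1(1) completes items 1–3.

For item 4, note that $t^\top\tilde x=\sum_s\tau_s\psi(\tau_s)$. A term with $\tau_s\le2\Lambda$ is at most $2\Lambda L$. A term with $\tau_s>2\Lambda$ is at most $\lambda\tau_se^{-\tau_s}\le2\Lambda\min\{\lambda,1\}\le8\Lambda L$. Each term in (A.3) is at most $-c|V|\bar x$. Thus

$$t^\top x/N\le\big(C\Lambda-c|V|+C\varepsilon|V|\big)\bar x\le0.\qquad∎$$

### Lemma A.3

*Let $P:=I-ee^\top$, and put $x^{(i)}:=X_{K_{S\cup\{i\}}}(t,\lambda)$ for $i\notin S$. W.h.p., for all $V,h$ as above with $|V|,|h|\le M^2$, all $\lambda\le e^{2M}$ and all $i\notin S$,*

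$$|PG^\top Hx|/N\le C\xi\min\{\omega\bar x,\ \varepsilon\bar x+|V|\}, \tag{A.4}$$

$$|G^\top Hx^\circ|/N\le C\xi\varepsilon\bar x, \tag{A.5}$$

$$|G_i^\top Hx^{(i)}|/N\le C\xi\big(\|Hx^{(i)}\|+\varepsilon\bar x\big). \tag{A.6}$$

**Proof.** Let $(B,w)$ be one of the pairs

$$(GP,\ x),\qquad (GP,\ x-\tilde x),\qquad (G,\ x^\circ),\qquad (G_i,\ x^{(i)}).$$

Set $w=0$ if the matrix $K$ defining it violates $\|K-I\|_{op}\le1/2$. Fix the parameters $(e,|V|,h,\lambda)$ and condition on the $\zeta_j$. Then $w$ is independent of $B$. In the first two cases this is because $w$ depends on $G$ only through $Ge$. Given $w$, the vector $B^\top Hw$ is centered Gaussian with covariance at most $|Hw|^2I$. Hence $|B^\top Hw|/N\le C\xi\|Hw\|$, except with probability $M^{-C'}$, where $C'$ can be made as large as we wish by increasing $C$.

To make this uniform, put $\ell:=\lambda$ for $\lambda\le1$ and $\ell:=1+\log\lambda$ otherwise, so that $0<\ell\le2M+1$. We claim that $w/\min\{\lambda,1\}$ is $M^C$-Lipschitz in $(e,|V|,h,\ell)$ under (F1). The dependence on $t$ is controlled by Lemma A.1(1). For $z=X_K(t,\lambda)$, items 1 and 3 of that lemma give

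$$|X_K(t,a\lambda)-z|\le4|a-1||z|,\qquad \Big|\frac{X_K(t,a\lambda)}{a\lambda}-\frac z\lambda\Big|\le\sqrt N\,|a\lambda-\lambda|.$$

Use the first bound for $\lambda\ge1$, where $|z|\le C\sqrt N(L+|V|+|h|)\le M^C$. Use the second for $\lambda\le1$. This proves the claim.

A union bound over $i$ and over a net with polynomially many points now yields, for all parameters,

$$|B^\top Hw|/N\le C\xi\|Hw\|+M^{-1}\min\{\lambda,1\}\le C\xi\big(\|Hw\|+\varepsilon\bar x\big).$$

The last step uses (A.2), Lemma A.2(2) and $\xi\varepsilon=\sqrt{2\log M/(MT)}$. With Lemma A.2(3), this proves (A.5), (A.6) and the second bound in (A.4). It also shows that $|PG^\top H(x-\tilde x)|/N\le C\xi\varepsilon\bar x$. By (F2), it remains to prove $|PG^\top\tilde x|/N\le C\omega\xi\bar x$.

For $a\ge0$, let $\Delta(a)$ be the supremum, over both classes and all open half-spaces $D$ (including $\mathbb R^d$), of the distance between the class average and the expectation of

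$$g\,\mathbb 1\{g\in D\}\,\mathbb 1\{|g|>a-1\}.$$

Each coordinate of these functions ranges over a VC-subgraph class whose index is bounded in terms of $d$. For such a class with envelope $F$, the expected supremum deviation of an average of $n$ independent terms is at most $C\|F\|_{L^2}/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus

$$\mathbb E\int_0^\infty\Delta(a)\,da\le\frac C{\sqrt N}\int_0^\infty\big(\mathbb E\,|g|^2\mathbb 1\{|g|>a-1\}\big)^{1/2}da\le\frac C{\sqrt N}.$$

By Markov's inequality, $\int_0^\infty\Delta\le\omega\xi$ w.h.p.

With the constant of Lemma A.2(1), write

$$f_\pm(z)=C\bar x\int_0^\infty\mathbb 1\{f_\pm(z)>C\bar xa\}\,da.$$

The set $\{g:f_\pm(\langle e,g\rangle)>C\bar xa\}$ is empty, all of $\mathbb R^d$, or a half-space with normal $e$. It is contained in $\{|g|>a-1\}$. By symmetry, the expectation of $Pg$ over it is zero. Therefore $|PG^\top\tilde x|/N\le C\bar x\int_0^\infty\Delta\le C\omega\xi\bar x$. ∎

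The remaining arguments about PD are deterministic on the events established so far. Take $\Lambda:=2M$ for Theorem 1(a), and $\Lambda:=3\log M$ for Theorems 1(b) and 3. In each case the permitted penalties satisfy $\lambda=1/(\eta\varrho)\le e^\Lambda$.

### Lemma A.4

*There is a constant $C_0$ with the following property. Consider a step from $W$ with $\operatorname{supp}W\subseteq S$, $|W|\le C_0\Lambda$ and $\lambda\le e^\Lambda$. Then $|Y_S|\le C_0\Lambda$, and there are $\bar x>0$ and $0\le\kappa\le1+o(1)$ such that*

$$Y_S=W_S+\eta(\bar x\zeta_S-\kappa\Sigma Y_S+E),\qquad |E|\le C\xi\min\{\omega\bar x,\ \varepsilon\bar x+|Y_S|\}, \tag{A.7}$$

$$|Y^i|\le\eta\bar x|\zeta_i|+C\eta\xi(\varepsilon\bar x+|Y_S|)\qquad(i\notin S), \tag{A.8}$$

$$\kappa|Y_S|\le C\bar x,\qquad cL\le\bar x\le C(L+|Y_S|). \tag{A.9}$$

*If $\varrho\in[1/M,\log M]$ and $\Lambda=3\log M$, then $\kappa\ge c$. If in addition $|Y_S|\le\bar x/\log M$, then $\kappa\ge1-o(1)$.*

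**Proof.** Put $V:=\Sigma^{1/2}Y_S$ and $h:=\langle\zeta_S,Y_S\rangle$. Then $t=A_SY_S$, and $x$ is the vector of Lemma A.1(4). We have $\langle Y_S,Y_S-W_S\rangle=\eta t^\top x/N$. If $|Y_S|>C_0\Lambda$, Lemma A.2(4) makes this nonpositive, which gives the contradiction $|Y_S|\le|W|$. So $|Y_S|\le C_0\Lambda$, and Lemma A.3 applies.

*The selected rows.* If $V=0$, then $x=x^\circ$, and we take $\kappa:=1$. Otherwise define

$$\kappa:=\frac{\langle HGV,\ x^\circ-x\rangle}{N|V|^2}.$$

Lemma A.1(2) and the Cauchy–Schwarz inequality give

$$0\le\kappa\le(1+C\varepsilon)\|HGe\|^2\le1+o(1).$$

Lemma A.2(2) gives (A.9). Furthermore,

$$G^\top Hx/N=-\kappa V+PG^\top Hx/N+ee^\top G^\top Hx^\circ/N.$$

Since $A_S^\top x/N=\bar x\zeta_S+\Sigma^{1/2}G^\top Hx/N$, the bounds (A.4) and (A.5) imply (A.7).

*The other rows.* For $i\notin S$, let $a_i:=|A_i^\top x|/N\le C\bar x$, so that $|Y^i|=\eta a_i$. We have $K_S-K_{S\cup\{i\}}=A_iA_i^\top/(MT)$, so Lemma A.1(1) gives $\|x-x^{(i)}\|\le C\eta a_i$. By (A.6) and Lemma A.2(3),

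$$a_i\le\bar x|\zeta_i|+C\xi(\varepsilon\bar x+|V|)+C\eta a_i .$$

Solving for $a_i$ proves (A.8).

*Lower bounds on $\kappa$.* Now $\log^5M\le\lambda\le M^3$ and $|V|\le C\log M$. Hence $L\to\infty$ and $L+|V|=o(\lambda)$. We may assume $V\ne0$.

Suppose first that $|Y_S|\le\bar x/\log M$. Then $|V|=o(L)$ by (A.9). By Lemma A.2(3), the set $\mathcal G$ of subjects with $x_s,x_s^\circ\in[L/2,2L]$ has $(1-o(1))N$ elements. Let $D$ be diagonal, with $D_{ss}>0$ the average of $\phi''$ between $x_s$ and $x^\circ_s$. On $\mathcal G$ we have $D_{ss}=o(1)$.

Put $p:=HGV$. The optimality conditions show that $(D+K_S)(x^\circ-x)-p$ is a multiple of $b$. Consequently,

$$\kappa N|V|^2=\max_{b^\top z=0}\ \big\{2p^\top z-z^\top(D+K_S)z\big\}.$$

Choose $z_s:=p_s-\beta b_s$ on $\mathcal G$ and $z_s:=0$ elsewhere, where $\beta$ is the average of $b_sp_s$ over $\mathcal G$. Then $b^\top z=0$. The fourth-moment bound in (F2) shows that the part of $p$ outside $\mathcal G$ has $\|\cdot\|$-norm $o(|V|)$. Also $b^\top p/N=o(|V|)$. Thus $\beta=o(|V|)$ and $\|z-p\|=o(|V|)$, which gives $\kappa\ge1-o(1)$.

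Suppose instead that $|Y_S|>\bar x/\log M$, so that $\varepsilon\bar x=o(|V|)$. On the interval $[\min\{h,0\}-|V|,\,0]$ we have $L\le\psi\le\lambda/2$, and hence $-\psi'\ge1/2$ by (A.2). The subjects in (A.3) therefore satisfy $\tilde x_s-\psi(h)\ge|V|/2$. Lemma A.2(3) gives $\|x-x^\circ\|\ge c|V|$, and Lemma A.1(2) gives $\kappa\ge c$. ∎

Along a run, we track a scalar $y$. It is $0$ at the start and after each reset, and a step updates it to

$$y^+:=\frac{y+\eta\bar x}{1+\eta\kappa}.$$

In particular, $(1-o(1))\eta\bar x\le y^+\le y+\eta\bar x$.

### Lemma A.5

*For a sufficiently large constant $C_1$, consider a step as in Lemma A.4 with $|W|\le C_1y$.*

1. *$|Y_S|\le C_1y^+$, and $|Y^i|\le(1+o(1))\xi y^+$ for all $i\notin S$.*
2. *If $j\in J$ and $|W^j-y\zeta_j|\le C_1\omega\xi y$, then $|Y^j-y^+\zeta_j|\le C_1\omega\xi y^+$. Moreover, $|Y^j|>|Y^i|$ for all $i\notin S$.*

**Proof.** Rewrite (A.7) as

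$$(1+\eta\kappa)Y_S=W_S+\eta\big(\bar x\zeta_S+\kappa(I-\Sigma)Y_S+E\big).$$

The bracket has norm at most $C\bar x$ by (A.9), so $|Y_S|\le C_1y^+$. The rest of item 1 follows from (A.8) and (F3).

For $j\in J$, the same identity reads

$$(1+\eta\kappa)(Y^j-y^+\zeta_j)=W^j-y\zeta_j+\eta E^j .$$

This proves the first claim of item 2, and in particular $|Y^j|\le2\xi y^+$. Projecting row $j$ of (A.7) onto $\zeta_j$, and using the second bound on $E$, gives

$$|Y^j|\ge\xi y/2+\eta\bar x|\zeta_j|-C\eta\xi(\varepsilon\bar x+y^+).$$

Subtract (A.8) and use the gap in (F3):

$$|Y^j|-|Y^i|\ge\xi y\Big(\frac12-C\eta\Big)+\eta\xi\bar x\Big(\frac1{5\log^2M}-C\varepsilon\Big)>0.\qquad∎$$

For the two relevant groups, (A.7) and (F3) give

$$\begin{aligned}(1+\eta\kappa)Y^1&=W^1-\eta\kappa\gamma Y^2+\eta\bar x\,(m+O(\omega\xi)),\\ (1+\eta\kappa)Y^2&=W^2-\eta\kappa\gamma Y^1+\eta\bar x\,O(\omega\xi).\end{aligned} \tag{A.10}$$

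### Proof of Theorem 1(a)

We show by induction that the following conditions hold at the start of every step, for a large constant $C_2$:

- the hypotheses of Lemmas A.4 and A.5, including that of Lemma A.5(2) for all $j\in J$;
- $W^2=0$;
- $|W^1-ym|\le C_2(\omega\xi+\eta)y$.

They hold when $W=0$ and $y=0$, which covers the start and all resets.

Since $W^2=0$, the second line of (A.10) and (A.9) give $|Y^2|\le C\eta\bar x$. The first line then becomes

$$(1+\eta\kappa)(Y^1-y^+m)=W^1-ym+\eta\bar x\,O(\omega\xi+\eta).$$

Hence $|Y^1-y^+m|\le C_2(\omega\xi+\eta)y^+$. Returning to the second line and using (4),

$$|Y^2|\le(1+o(1))\eta\gamma\mu y^++C\omega\xi y^+\le\big((1-\delta)^{3/2}+o(1)\big)\xi y^+ .$$

By Lemma A.5, every row in $J$ has norm $(1+o(1))\xi y^+$ and exceeds every row outside $S$. It also exceeds row 2, by the last display. Row 1 has norm $(\mu+o(1))y^+$ and exceeds all other rows. The step therefore keeps exactly $\{1\}\cup J$, and the conditions persist. By (F3), these are the $r$ groups with the largest $|\zeta_j|$. ∎

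### Proof of Theorem 1(b)

Put $\alpha_1:=\langle W^1,m\rangle/\mu$ and $\alpha_2:=-\langle W^2,m\rangle/\mu$. Define $\alpha_1^+,\alpha_2^+$ from $Y$ in the same way. Projecting (A.10) onto $m$ gives

$$\begin{aligned}(1+\eta\kappa)\alpha_1^+&=\alpha_1+\eta\kappa\gamma\alpha_2^++\eta\bar x\,(\mu+O(\omega\xi)),\\ (1+\eta\kappa)\alpha_2^+&=\alpha_2+\eta\kappa\gamma\alpha_1^++\eta\bar x\,O(\omega\xi).\end{aligned} \tag{A.11}$$

If $\alpha_2\ge0$, the second line and (A.9) give $\alpha_2^+\ge-C\eta\bar x$. The first line then shows that the step preserves the inequality

$$\alpha_1\ge\big(\mu-C_2(\omega\xi+\eta)\big)y. \tag{A.12}$$

We maintain the hypotheses of Lemmas A.4 and A.5 for all $j\in J$, together with (A.12) and $\alpha_2\ge(1+\delta)\xi y$. All of these hold at zero. We claim that

$$\kappa\gamma\alpha_1^+\ge\big((1+\delta)^{3/2}-o(1)\big)\xi\bar x .$$

If $|Y_S|\le\bar x/\log M$, then $\kappa\ge1-o(1)$ and $\alpha_1^+\ge(1-o(1))\mu\eta\bar x$, so the claim follows from (4). Otherwise $\kappa\ge c$ and $\alpha_1^+\ge cy^+\ge c|Y_S|\ge c\bar x/\log M$. The claim then follows because $N\ge N_*$ implies $\xi\log M\to0$.

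The claim and (A.11) give $\alpha_2^+\ge(1+\delta)\xi y^+$. By Lemma A.5, every row in $S$ now exceeds every row outside $S$. Since $|S|=r$, the step keeps exactly $S$, and the induction closes.

It remains to treat the published parameters. All steps of the first outer iteration use $\varrho=0.1$. This BCD loop terminates. Indeed, the descent of $q_\varrho$ forces successive differences of $Y$ to zero. The same then holds for $W$, whose support is fixed, and for $v$, which is a continuous function of the bounded matrix $Y$.

The safeguard resets $W$ only if $\min_{v,Y}q_{\sigma\varrho}(v,Y,W)$ exceeds the positive constant $\Gamma=l_{avg}(1,0)$. Since BCD is a descent method,

$$\min_{v,Y}q_{\sigma\varrho}(v,Y,W)\le\sigma\min_{v,Y}q_\varrho(v,Y,0).$$

Take $v=0$ and $Y=aA^\top K_\emptyset^{-1}\mathbf 1/(MT)$ with $a=\eta^{-1/4}$. Then $AY=a\mathbf 1$ and $|Y|^2\le2\eta a^2$, so the right-hand side is $o(1)$. Thus no reset occurs.

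Finally, the rows discarded in the last step have norm at most $2\xi y^+\le C\xi|Y_S|\le C\xi\log M=o(1)$. The outer stopping test therefore succeeds after the first outer iteration, and the output has support $S$. ∎

### Proof of Theorem 3

Before the deletion, the induction of Theorem 1(a) applies, with $\Lambda=3\log M$. The penalty is constant, so $L$ is constant. By (A.9),

$$y^+\ge\frac{y+c\eta L}{1+2\eta}.$$

After $1/\eta$ steps we therefore have $y\ge c'L$ for a constant $c'>0$, and this recursion preserves the bound.

The deleted row is some $j_0\in J$. We keep the value of $y$ and maintain the following conditions, all of which hold just after the deletion:

- $\operatorname{supp}W\subseteq S\setminus\{j_0\}$;
- the hypotheses of Lemmas A.4 and A.5, including that of Lemma A.5(2) for $j\in J\setminus\{j_0\}$;
- (A.12), $\alpha_2\ge0$ and $y\ge c'L$.

Under these conditions, (A.9) gives $\bar x\le Cy^+$. By (A.7) and (A.8), row $j_0$ and all rows outside $S$ have norm at most $C\eta\xi y^+$.

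Row 1 has norm at least $\mu y^+/2$ by (A.12), and the rows in $J\setminus\{j_0\}$ have norm at least $\xi y^+/2$. Since $\kappa\ge c$, the second line of (A.11) gives

$$\alpha_2^+\ge c\eta y^+-C\eta\omega\xi y^+\ge c\eta y^+/2 .$$

As $\eta\to0$ and $\xi\to0$, all three lower bounds exceed $C\eta\xi y^+$. The step therefore keeps the $r$ groups $S\setminus\{j_0\}$, and the conditions persist. ∎

### Proof of Proposition 2

First restrict $W$ to rows 1 and 2. The penalized objective is convex in $1+2T$ variables. Since $\xi\to0$, it converges pointwise in probability to the population logistic loss, whose unique minimizer is $(0,W_\circ)$. Minimizers of convex functions that converge pointwise in probability converge to the unique minimizer of the limit (Newey and McFadden, 1994, Theorem 2.7). Hence the restricted minimizers converge in probability to $(0,W_\circ)$, and both their rows are nonzero w.h.p.

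Let $u$ be the margin vector of a restricted minimizer, and put $p_s:=1/(1+e^{u_s})\in(0,1)$. This vector is independent of $A_3,\dots,A_M$. For $j\ge3$, the gradient of the loss in row $j$ is $-A_j^\top p/N$. A union bound shows that, w.h.p., all these gradients have norm at most $(1+o(1))\xi<2\xi$. The restricted minimizer thus satisfies the optimality conditions of the full problem.

By strict convexity of $\theta$, all minimizers of the full problem have the same margins and hence the same gradients. The strict inequality forces their rows $j\ge3$ to vanish, so they are restricted minimizers. Their test error converges to the Bayes error by continuity. ∎
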